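# Parallel Successive Overrelaxation with Partial Sweeps for Symmetric Linear Complementarity Problems: A Sharp Scheduling Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel successive overrelaxation (SOR) method of Mangasarian and De Leone is extended so that each processor may skip any of its variables in any iteration. The matrix is symmetric with positive diagonal, possibly indefinite, and the range of the relaxation factor is unchanged. Suppose that the $r$th pass through all the variables takes at most $\tau_r$ iterations. If $\log\tau_r=o(1/\tau_1+\dots+1/\tau_r)$, then either the objective tends to $-\infty$, or the iterates have finite length and converge to a solution. For every sequence violating this condition, a problem in eight variables and a schedule with passes of $O(\tau_r)$ iterations produce an accumulation point that is not a solution. When no principal minor vanishes, it suffices to update each variable infinitely often.

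**AMS Subject Classifications:** 90C33, 90C20, 65K05

**Key Words:** Parallel algorithms, complementarity problem, successive overrelaxation, order of relaxation, nonconvex quadratic programming

## 1. Introduction

This work determines how unevenly a parallel SOR method may treat the variables and still solve the symmetric linear complementarity problem

$$Mz+q\ge 0,\qquad z\ge 0,\qquad z(Mz+q)=0. \tag{1}$$

Throughout, $q\in R^n$ and $M$ is a symmetric $n\times n$ matrix with positive diagonal. No definiteness is assumed. The solutions of (1) are the stationary points of

$$\min_{z\ge0}\ f(z),\qquad f(z):=\tfrac12 zMz+qz. \tag{2}$$

Mangasarian and De Leone (Ref. 1), building on Ref. 2, divide the variables among $k$ processors, each of which sweeps its whole block in every iteration. Their main theorem states that every accumulation point solves (1) when the relaxation factor satisfies $0<\omega<2/(1+\sigma)$, where $\sigma$ measures the coupling between blocks. The theory of Luo and Tseng (Refs. 3-4) strengthens this to linear convergence of the iterates when (2) is bounded below.

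A slow processor, or one that concentrates on part of its block, will leave some variables untouched. Call a stretch of iterations in which every variable is updated a *round*. Convergence theorems for nonconvex problems are known for rounds of bounded duration (Refs. 5-7). For convex problems much more freedom is available. Tseng and Bertsekas (Ref. 8) allow growing durations $\tau_r$ under a quasi-cyclic condition of the type $\sum1/\tau_r=\infty$, and Kiwiel (Ref. 9) allows free steering. To our knowledge the admissible growth has not been determined for indefinite $M$. We show that it is given by

$$\lim_{r\to\infty}\frac{\log\tau_r}{H_r}=0,\qquad H_r:=\sum_{m=1}^r\frac1{\tau_m}, \tag{3}$$

where the numbers $\tau_r\ge1$ need not be monotone. For $0<\omega<2/(1+\sigma)$ we prove the following.

(i) Suppose that round $r$ lasts at most $\tau_r$ iterations and that (3) holds. Then, unless $f\to-\infty$ along the iterates, they have finite length and converge to a solution. The error after $r$ rounds is $O(\exp(-cH_r))$ for some $c>0$.

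(ii) If no principal minor of $M$ is zero, which is the case for almost every $M$, the same alternative holds with no restriction on the durations. The error is then $O(\exp(-cr))$.

(iii) If (3) fails, there is a problem in $R^8$, with $\omega=1$ and rounds of at most $600\tau_r$ iterations, whose iterates are bounded and accumulate at a point that does not solve (1).

The case $\tau_r\equiv1$ of (i) recovers the results quoted above for the method of Ref. 1. Condition (3) admits every sequence $\tau_r=o(r)$ and excludes $\tau_r=r$. Thus the quasi-cyclic condition is insufficient for indefinite problems.

Several ideas come from earlier work. The proof of (i) adapts the error bound argument of Ref. 4. The proof of (ii) uses induction on the number of variables updated. That device is known for products of projections (Ref. 10), where it also gives finite length (Ref. 11); here it must be carried through saddle points and changing active sets. The example in (iii) borrows from Powell (Ref. 12) the idea of moving along edges on which the objective is nearly constant.

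Section 2 recalls the method of Ref. 1. Section 3 introduces partial sweeps and proves (i) and (ii) as Theorems 3.5 and 3.8. Section 4 proves (iii) as Theorem 4.4, and Section 5 contains closing remarks.

As for notation, $uv$ is the scalar product, $\|\cdot\|$ is the 2-norm, $t_+:=\max\{t,0\}$, and $\mathbf 1$ is the vector of ones. Row $j$ of a matrix $A$ is $A_j$. For an index set $S$, $v_S$ and $A_{SS}$ are the corresponding subvector and principal submatrix. We write $g(z):=Mz+q$.

## 2. Preliminary Background

Let $I_1,\dots,I_k$ be consecutive blocks partitioning $\{1,\dots,n\}$, and let $I(j)$ be the block containing $j$. Let $D$ be the diagonal of $M$. Put $K_{jl}:=M_{jl}$ if $l\in I(j)$ and $l<j$, and $K_{jl}:=0$ otherwise. We always assume the relaxation condition of Ref. 1:

$$0<\omega<\frac2{1+\sigma},\qquad \sigma:=\max_j\sum_{l\notin I(j)}\frac{|M_{jl}|}{M_{jj}}. \tag{4}$$

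**Algorithm 2.1** (Parallel SOR) Given $z^0\ge0$, compute for $i=0,1,\dots$

$$s^i=\Big(z^i-\omega D^{-1}\big(g(z^i)+K(s^i-z^i)\big)\Big)_+ .$$

In the basic version, $z^{i+1}:=s^i$. In the modified version, $z^{i+1}$ is any nonnegative point with $f(z^{i+1})\le f(s^i)$.

**Remark 2.2** Let $B:=\omega^{-1}D+K$. By symmetry and the inequality $2|v_jv_l|\le v_j^2+v_l^2$,

$$v(B-M/2)v=\Big(\frac1\omega-\frac12\Big)vDv-\frac12\sum_j\sum_{l\notin I(j)}M_{jl}v_jv_l\ \ge\ \Big(\frac1\omega-\frac{1+\sigma}2\Big)vDv .$$

Hence, as in Ref. 1, there is a $\gamma>0$ such that

$$v(B-M/2)v\ge\gamma\|v\|^2\qquad\text{for all }v\in R^n. \tag{5}$$

The next two results are stated for comparison and are not used in the proofs.

**Theorem 2.3** (Accumulation points; Ref. 1, Theorem 3.5) For either version of Algorithm 2.1, all accumulation points of $\{z^i\}$ are solutions of (1).

**Theorem 2.4** (Linear convergence; a special case of Ref. 4) If $f$ is bounded below on the nonnegative orthant, the basic version of Algorithm 2.1 converges to a solution of (1) at a linear root rate.

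## 3. Parallel SOR with Partial Sweeps

For $z\ge0$ and $J\subset\{1,\dots,n\}$, define the *partial sweep* $z^+=T_J(z)$ by

$$z_j^+=\begin{cases}\Big(z_j-\omega M_{jj}^{-1}\big(g_j(z)+K_j(z^+-z)\big)\Big)_+,& j\in J,\\ z_j,& j\notin J.\end{cases} \tag{6}$$

Since $K$ is strictly lower triangular and block diagonal, this recursion is explicit and the processors can carry it out simultaneously.

A *schedule* is a sequence $J_0,J_1,\dots$ of index sets in which every index appears infinitely often. It can therefore be divided at times $0=t_0<t_1<\cdots$ so that

$$\bigcup_{t_{r-1}\le i<t_r}J_i=\{1,\dots,n\},\qquad r=1,2,\dots$$

We fix any such division. The iterations $t_{r-1}\le i<t_r$ form *round* $r$, whose *duration* is $t_r-t_{r-1}$.

**Algorithm 3.1** (Parallel SOR with partial sweeps) Given $z^0\ge0$, put $s^i:=T_{J_i}(z^i)$ and $z^{i+1}:=s^i$ for $i=0,1,\dots$

**Algorithm 3.2** (Modified parallel SOR with partial sweeps) Proceed as in Algorithm 3.1, except that in the last iteration of each round $z^{i+1}$ may be any nonnegative point with $f(z^{i+1})\le f(s^i)$.

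With rounds of duration one, these are the two versions of Algorithm 2.1.

A *run* is a finite succession of partial sweeps, each starting where the preceding one ends. Its *length* is the sum of the norms of its steps, and its *decrease* is the initial minus the final value of $f$. It *covers* the union of its index sets. Put $b:=\sqrt n\,(\|M\|+\|B\|)$.

**Lemma 3.3** (Descent and residual) Every partial sweep satisfies

$$f(z)-f(z^+)\ge\gamma\|z^+-z\|^2. \tag{7}$$

If a run of length $\ell$ covers $U$ and ends at $p$, and $S:=\{j\in U: p_j>0\}$, then

$$\|g_S(p)\|\le b\ell,\qquad g_j(p)\ge-b\ell\quad(j\in U). \tag{8}$$

**Proof** Let $d:=z^+-z$ and $w:=g(z)+Bd$. For $j\in J$, (6) reads $z_j^+=(z_j^+-\omega M_{jj}^{-1}w_j)_+$. Hence

$$w_j\ge0,\qquad z_j^+w_j=0\qquad(j\in J). \tag{9}$$

Thus $wd=-\sum_{j\in J}w_jz_j\le0$. Since $f(z^+)-f(z)=wd-d(B-M/2)d$, inequality (7) follows from (5).

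For $j\in U$, consider the last sweep of the run whose index set contains $j$. For that sweep $z_j^+=p_j$, and

$$|g_j(p)-w_j|\le\|M\|\,\|p-z\|+\|B\|\,\|d\|\le b\ell/\sqrt n .$$

Together with (9), this gives (8). ∎

**Lemma 3.4** (Critical values) There are a finite set $V\subset R$ and a number $\kappa>0$ such that, for every $p\ge0$ with support $S$,

$$\min\{1,\operatorname{dist}(f(p),V)\}\le\kappa\|g_S(p)\|^2. \tag{10}$$

**Proof** We have $g_S(p)=M_{SS}p_S+q_S$. If $q_S$ is not in the range of $M_{SS}$, then $\|g_S(p)\|$ is at least the positive distance from $q_S$ to that range. Otherwise, with $\dagger$ denoting the pseudoinverse,

$$f(p)+\tfrac12q_SM_{SS}^\dagger q_S=\tfrac12\,g_S(p)M_{SS}^\dagger g_S(p).$$

Let $V$ consist of the numbers $-\frac12q_SM_{SS}^\dagger q_S$, together with $0$ for the empty support. There are finitely many sets $S$, so one $\kappa$ serves for all. ∎

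We can now prove the main convergence theorem.

**Theorem 3.5** (Convergence under the scheduling condition) Let $M$ be symmetric with positive diagonal, and let (4) hold. Let round $r$ have duration at most $\tau_r$, where $\{\tau_r\}$ satisfies (3). Then, for Algorithms 3.1 and 3.2, either $f(z^i)\to-\infty$, or there are $C,c>0$ such that

$$\sum_{i\ge t_r}\|s^i-z^i\|\le C\exp(-cH_r),\qquad r=1,2,\dots \tag{11}$$

Every accumulation point of $\{z^i\}$ solves (1). In the second case, the iterates of Algorithm 3.1 have finite length and converge to a solution $\bar z$, with $\|z^i-\bar z\|\le C\exp(-cH_r)$ for $i\ge t_r$.

**Proof** Condition (3) implies that

$$\sup_r\ \tau_r\exp(-\varepsilon H_r)<\infty\qquad\text{for every }\varepsilon>0. \tag{12}$$

It follows that $H_r\to\infty$. Indeed, bounded $H_r$ would force $\tau_r\to\infty$, contrary to (12).

By (7), $f(z^i)$ is nonincreasing. If it tends to $-\infty$, there is no accumulation point. Assume therefore that it has a finite limit $\bar f$.

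The sweeps of round $r$ form a run. Let $\ell_r$ be its length, $\Delta_r$ its decrease, and $p^r:=s^{t_r-1}$ its end point. Put $p^0:=z^0$ and $E_r:=f(p^r)-\bar f$. Then $E_r\downarrow0$. By (7) and the Cauchy-Schwarz inequality,

$$\gamma\ell_r^2\le\tau_r\Delta_r\le\tau_r(E_{r-1}-E_r). \tag{13}$$

For large $r$ we have $E_r\le\min\{1,\operatorname{dist}(f(p^r),V)\}$. If $\bar f\in V$, this holds because $\bar f$ is eventually the point of $V$ nearest to $f(p^r)$. If $\bar f\notin V$, it holds because the distance has a positive limit. Thus (8) and (10) give

$$E_r\le\kappa b^2\ell_r^2\qquad\text{for large }r.$$

Notice that this step does not presuppose $\ell_r\to0$.

Let $a:=\min\{1,\gamma/(\kappa b^2)\}$. By (13), $(1+a/\tau_r)E_r\le E_{r-1}$ for large $r$. Since $1+t\ge\exp(t/2)$ on $[0,1]$, we obtain $E_r=O(\exp(-aH_r/2))$. Using (13), $H_{r-1}\ge H_r-1$, and then (12), we find constants $C_1,C_2$ such that

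$$\ell_r\le C_1\tau_r^{1/2}\exp(-aH_r/4)\le C_2\,\tau_r^{-1}\exp(-aH_r/8).$$

Put $c:=a/8$. Because $\tau_m^{-1}=H_m-H_{m-1}$,

$$\sum_{m>r}\ell_m\le C_2\int_{H_r}^\infty\exp(-ch)\,dh,$$

which is (11).

In particular $\ell_r\to0$. For $t_{r-1}\le i<t_r$ we have $\|z^i-p^r\|\le\ell_r$, so every accumulation point $\bar z$ of $\{z^i\}$ is one of $\{p^r\}$. Passing to the limit in (8) shows that $g(\bar z)\ge0$, and that $g_j(\bar z)=0$ whenever $\bar z_j>0$. Hence $\bar z$ solves (1). For Algorithm 3.1, $s^i=z^{i+1}$, and the remaining assertions follow from (11). ∎

**Remark 3.6** Condition (3) holds if $\tau_r=o(r)$, because then $H_r/\log r\to\infty$. It also allows much longer interruptions. For example, if every second round has bounded duration, the others may last $\exp(o(r))$ iterations.

The alternative $f(z^i)\to-\infty$ is excluded when $M$ is positive semidefinite and $g(\hat z)\ge0$ for some $\hat z\in R^n$, since then $f(z)\ge f(\hat z)-g(\hat z)\hat z$ for $z\ge0$. This includes the setting of Theorem 3.6 of Ref. 1.

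The durations entered the proof only through the first inequality in (13). We next identify the matrices for which they can be removed from it. Recall that $M$ is *nondegenerate* if all its principal minors are nonzero.

**Theorem 3.7** (Length of an arbitrary run) Let $M$ be symmetric with positive diagonal, and let (4) hold. Then $M$ is nondegenerate if and only if there is a constant $\Gamma$ such that, for every $q$, the length $\ell$ and decrease $\Delta$ of every run satisfy

$$\ell\le\Gamma\sqrt\Delta. \tag{14}$$

**Proof** Let $M$ be nondegenerate, and put $\nu:=\max_{S\ne\emptyset}\|M_{SS}^{-1}\|$. We prove by induction on $m$ that (14) holds, with a constant $\Gamma_m$, for runs covering at most $m$ indices. We may take $\Gamma_0=0$.

Consider a run that starts at $z^0$ and covers a set $U$ of $m\ge1$ indices. Cut it into successive segments, ending each one as soon as it has covered $U$. What remains at the end covers fewer than $m$ indices, so it has length at most $\Gamma_{m-1}\sqrt\Delta$.

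Let segment $r$ have length $\ell_r$, decrease $\Delta_r$ and end point $p^r$. Without its last sweep it covers fewer than $m$ indices. The induction hypothesis and (7) therefore give

$$\ell_r\le G\sqrt{\Delta_r},\qquad G:=\Gamma_{m-1}+\gamma^{-1/2}. \tag{15}$$

For $S\subset U$, consider the affine set

$$F_S:=\{z:\ z_j=z_j^0\ \ (j\notin U),\quad z_j=0\ \ (j\in U\setminus S)\}.$$

On $F_S$, $f$ is a quadratic in $z_S$ with nonsingular Hessian $M_{SS}$. Hence there is a number $\varphi_S$ such that

$$f(z)=\varphi_S+\tfrac12\,g_S(z)M_{SS}^{-1}g_S(z)\qquad(z\in F_S),$$

the last term being zero when $S$ is empty.

The point $p^r$ lies in $F_{S_r}$, where $S_r:=\{j\in U:p_j^r>0\}$. By (8) and (15),

$$|f(p^r)-\varphi_{S_r}|\le\tfrac12\nu b^2G^2\Delta_r .$$

Put $\theta:=1+\frac12\nu b^2G^2$ and $Q_r:=[f(p^r),f(p^r)+\Delta_r]$. Every $h\in Q_r$ satisfies $|h-\varphi_{S_r}|\le\theta\Delta_r$. Therefore

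$$\sqrt{\Delta_r}\le\sqrt\theta\int_{Q_r}\ \sum_{S\subset U}|h-\varphi_S|^{-1/2}\,dh .$$

The intervals $Q_r$ have disjoint interiors and lie in one interval of length $\Delta$. Over an interval of that length, each of the $2^m$ summands has integral at most $2\sqrt{2\Delta}\le3\sqrt\Delta$. Summing over $r$ and using (15), we obtain (14) with

$$\Gamma_m:=\Gamma_{m-1}+3\cdot2^mG\sqrt\theta .$$

This constant depends neither on $q$ nor on the run, so the induction is complete.

Conversely, suppose that $v\neq0$ is supported in $S$ and $M_{SS}v_S=0$. Given a positive integer $N$, choose $z^0\ge0$ with $z^0+Nv\ge0$, and choose $q$ so that $g(z^0)=-Bv$. The vector $g_S$ is constant along $v$. Hence $z=z^0+iv$ and $z^+=z+v$ satisfy (6) with $J=S$ for $0\le i<N$. This run has length $N\|v\|$ and decrease $N\,vBv$, which contradicts (14) for large $N$. ∎

**Theorem 3.8** (Convergence for every schedule) Let $M$ be symmetric and nondegenerate with positive diagonal, and let (4) hold. Then, whatever the durations of the rounds, all conclusions of Theorem 3.5 hold with $r$ in place of $H_r$.

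**Proof** By Theorem 3.7, (13) holds with the constant sequence $\tau_r:=\max\{1,\gamma\Gamma^2\}$. This sequence satisfies (3), and its $H_r$ is proportional to $r$. The proof of Theorem 3.5 now applies without change. ∎

## 4. Necessity of the Scheduling Condition

We now show that (3) cannot be weakened for general symmetric $M$. In the example, the iterates usually stay near a saddle point, and round $r$ uses only a small part of the amount by which $f$ exceeds the saddle value. When a sufficiently long round becomes available, they travel a fixed distance away and return.

Let $1<\lambda\le1.1$ and $\mu:=\lambda^2-1$. Take $n=8$ and the blocks $\{1,2\},\{3,4\},\{5,6\},\{7,8\}$. Define the symmetric matrix $M$ and the vector $q$ by

$$\tfrac12uMu=\tfrac12\sum_{j=1}^4(u_{2j-1}+u_{2j})^2+\tfrac14\big(u_1u_3+\lambda u_3u_5+u_5u_7+\lambda u_7u_1\big),\qquad q:=-2M\mathbf 1. \tag{16}$$

The matrix $M$ has nonnegative entries and unit diagonal, so $f$ has bounded level sets on the orthant. Since $\sigma=(1+\lambda)/4<1$, the choice $\omega=1$ satisfies (4).

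Write $u:=z-2\cdot\mathbf 1$, so that $g(z)=Mu$. We use only points with $u_{2j}=-u_{2j-1}$ for $j=1,\dots,4$, and describe them by one number for each block:

$$x_1:=-u_1,\qquad y_1:=u_3,\qquad x_2:=u_5,\qquad y_2:=-u_7 .$$

In each iteration exactly one processor will sweep its block. As long as the four numbers stay in $(-2,2)$, the projection in (6) is inactive. The sweep then preserves the relations $u_{2j}=-u_{2j-1}$ and performs one of the updates

$$\begin{aligned}x_1&\leftarrow x_1+\tfrac14(y_1-\lambda y_2),&\qquad y_1&\leftarrow y_1+\tfrac14(x_1-\lambda x_2),\\ x_2&\leftarrow x_2+\tfrac14(y_2-\lambda y_1),&\qquad y_2&\leftarrow y_2+\tfrac14(x_2-\lambda x_1).\end{aligned} \tag{17}$$

These rules are invariant under exchange of $x$ and $y$, and under exchange of the subscripts.

**Definition 4.1** (Rest states) For $X,Y>0$, put

$$Z:=\max\{X,Y\},\qquad P:=XY,\qquad \rho:=Z/\min\{X,Y\}=Z^2/P .$$

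Let $N\ge32\rho$ be a real number and $\delta:=\mu Z/N$. A *rest state* with *sizes* $X,Y$ and *grade* $N$ is a point which, possibly after exchange of the subscripts, has the form

$$x=(\lambda X-\alpha,\ X),\qquad y=(\lambda Y-\beta,\ Y),\qquad \alpha,\beta\in[\delta,2\delta]. \tag{18}$$

We call $P$ its *product*, and call the state *balanced* if $\rho\le2$.

The restriction on $N$ is equivalent to

$$\delta\le\mu\min\{X,Y\}/32. \tag{19}$$

**Lemma 4.2** (One stage) For every rest state with $Z\le\lambda$ there are numbers $X',Y'$ with

$$\lambda^{-2}X\le X'\le\lambda^{-1}X,\qquad \lambda^{1/2}Y\le Y'\le\lambda Y,\qquad P-\frac{5\mu Z^2}{N}\le P'\le P \tag{20}$$

and the following property. For every $N'$ with $32\rho'\le N'\le3N/2$, a rest state with sizes $X',Y'$ and grade $N'$ can be reached in at most $9N$ iterations. These iterations use all four blocks and keep $x_1,x_2,y_1,y_2$ in $(0,\lambda^3]$. The same holds with the roles of $X$ and $Y$ exchanged.

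**Proof** Start from (18) and make four moves.

(a) Update $y_1$ once. It becomes $Y':=\lambda Y-\beta_1$, where $\beta_1:=\beta+\alpha/4\in[\delta,5\delta/2]$.

(b) Update $x_1$ repeatedly. The quantity $x_2-\lambda x_1$ starts at $\lambda\alpha-\mu X\in[\delta-\mu X,0)$ and rises by $\lambda\beta_1/4\in[\delta/4,\delta]$ each time. Stop when it is first at least $\delta$, and call its value $\alpha_1$. Then $\alpha_1\in[\delta,2\delta]$, and at most $4\mu X/\delta+1\le4N+1$ updates have been made. Now $x_1$ equals $X':=(X-\alpha_1)/\lambda$.

By (19) and $\mu\le2.1(\lambda-1)$,

$$\alpha_1\le(1-\lambda^{-1})X,\qquad \beta_1\le\tfrac12(\lambda-1)Y\le(\lambda-\lambda^{1/2})Y .$$

Also $P'=(X-\alpha_1)(Y-\beta_1/\lambda)\ge P-5\delta Z$. This proves (20).

Now let $N'$ be given, and put $\delta':=\mu Z'/N'$. From $Z'\ge\lambda^{-2}Z$ and the bounds on $N'$ we get

$$\delta/2\le\delta'\le\mu\lambda Y/32 .$$

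(c) Update $y_2$ repeatedly. The quantity $\lambda y_1-y_2$ starts at $\mu Y-\lambda\beta_1$, which exceeds $2\delta'$ by (19). It falls by $\alpha_1/4\in[\delta/4,\delta']$ each time. Stop when it is first at most $2\delta'$. Its value is then some $\beta'\in[\delta',2\delta']$, and at most $4N+1$ updates have been made.

(d) Update $x_2$ repeatedly. The quantity $\lambda x_1-x_2$ starts at $-\alpha_1\in[-4\delta',0)$ and rises by $\beta'/4\in[\delta'/4,\delta'/2]$ each time. Stop when it is first at least $\delta'$. Its value is then some $\alpha'\in[\delta',2\delta']$, and at most 20 updates have been made.

We have arrived at $x=(X',\lambda X'-\alpha')$ and $y=(Y',\lambda Y'-\beta')$, which is the required rest state. Every block has been used, and the number of iterations is at most $8N+23\le9N$. Each of the four numbers moves monotonically between its initial and final values, both of which lie in $(0,\lambda^2Z]$. Since $\lambda^2Z\le\lambda^3<2$, the use of (17) is justified. ∎

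We call a stage *damping* if it shrinks the larger size, and *amplifying* if it enlarges it. Ties are broken arbitrarily.

By (20), a damping stage multiplies the ratio of the initially larger size to the other by a factor in $[\lambda^{-3},\lambda^{-3/2}]$. Since $\lambda^3<2$, a damping stage from an unbalanced state gives $Z'\le Z/\lambda$. From a balanced state it leads to a balanced state, permits any new grade in $[64,3N/2]$, and gives

$$P'\ge(1-10\mu/N)P\ge P\exp(-20\mu/N). \tag{21}$$

We shall always have $P\le1/4$, so balanced states satisfy $Z^2\le2P<1$.

**Lemma 4.3** (An excursion) There is a constant $A$, depending only on $\lambda$, with the following property. From any balanced rest state of grade 64 and product $P\le1/4$, some succession of stages passes through a rest state with $Z\ge1$ and ends at a balanced rest state of grade 64. It takes at most $A/P^2$ iterations.

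**Proof** In this proof $P$ denotes the initial product. First apply damping stages, multiplying the grade by $3/2$ each time, until it reaches a value $N_*\in[80/P,120/P]$. By (21), the product is then at least $P\exp(-60\mu/64)\ge3P/4$.

Next, keeping the grade equal to $N_*$, apply amplifying stages until $Z\ge1$, and then damping stages until the state is balanced. Throughout, $Z\le\lambda$. We must check that the grade $N_*$ remains permissible.

The amplifying stages start from values $Z<1$ that grow by a factor of at least $\lambda^{1/2}$. The damping stages start from values $Z\le\lambda$ that shrink by a factor of at least $\lambda$. Summing over these stages, up to and including any given one,

$$\mu\sum Z^2\le\frac{\mu}{1-\lambda^{-1}}+\frac{\mu\lambda^2}{1-\lambda^{-2}}=\lambda(\lambda+1)+\lambda^4<4 .$$

By (20), the product of the new sizes is therefore at least $3P/4-20/N_*\ge P/2$. These sizes are determined before the new grade is chosen, and they satisfy $32\rho'\le64\lambda^2/P\le N_*$. By induction, every stage is permissible.

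Since $\sqrt{P/2}\le Z\le\lambda$ throughout, both phases end after $O(\log(1/P))$ stages, with a constant depending only on $\lambda$. A final damping stage resets the grade to 64. Altogether there are $O(\log(1/P))$ stages, each of at most $9N_*\le1080/P$ iterations. ∎

**Theorem 4.4** (Failure without the scheduling condition) Let $\tau_r\ge1$ be any sequence that violates (3). Then for some $\lambda\in(1,1.1]$, problem (16) with $\omega=1$ admits a starting point and a schedule with the following properties. Round $r$ has duration at most $600\tau_r$, the iterates of Algorithm 3.1 are bounded, and one of their accumulation points does not solve (1).

**Proof** Choose $\lambda$ so close to 1 that

$$\sup_r\ \tau_r\exp(-2\mu H_r)=\infty. \tag{22}$$

If $H_r\to\infty$, it suffices that $2\mu<\limsup(\log\tau_r)/H_r$. If $H_r$ is bounded, then $\tau_r\to\infty$ and any $\lambda$ will do.

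Round $r$ will start from a balanced rest state with product $P_r\le1/4$ and grade $N_r\in[64,64\tau_r]$. Begin with $X=Y=1/2$ and $N_1=64$. There are two kinds of round.

If $\tau_r<4A/P_r^2$, the round is *ordinary*. It consists of one damping stage, with new grade

$$N_{r+1}:=\min\{3N_r/2,\ 64\tau_{r+1}\}.$$

Its duration is at most $9N_r\le576\tau_r$.

Otherwise the round is *special*. It begins with a damping stage to grade 64, after which the product is at least $P_r/2$ by (21). It continues with the excursion of Lemma 4.3, so that $N_{r+1}=64$. Its duration is at most $576\tau_r+4A/P_r^2\le577\tau_r$.

Both kinds of round use all four blocks. All iterates lie in the cube $[2-\lambda^3,2+\lambda^3]^8$, which is interior to the orthant.

Suppose that all rounds from $r_0$ on are ordinary. For $m\ge r_0$,

$$\frac1{N_{m+1}}\le\frac{2}{3N_m}+\frac1{64\tau_{m+1}} .$$

Summation gives $\sum_{m=r_0}^r1/N_m\le3(1+H_r)/64$. Hence, by (21),

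$$P_r\ge P_{r+1}\ge P_{r_0}\exp\big(-\mu(1+H_r)\big)\qquad(r\ge r_0). \tag{23}$$

But then $\tau_r<4A/P_r^2=O(\exp(2\mu H_r))$, which contradicts (22).

There are therefore infinitely many special rounds, and the iterates pass infinitely often through rest states with $Z\ge1$. At such a state we may assume by symmetry that (18) holds with $X=Z$. By (19),

$$|x_2-\lambda x_1|=\mu X-\lambda\alpha\ge\mu/2 .$$

One component of $g(z)$ equals $\pm\frac14(x_2-\lambda x_1)$, so $\|g(z)\|\ge\mu/8$. These states have an accumulation point $\bar z>0$ with $g(\bar z)\ne0$, and such a point does not solve (1). ∎

Combining the two directions gives an exact criterion.

**Theorem 4.5** (Characterization of admissible durations) For a sequence $\tau_r\ge1$ the following are equivalent. Statements (b) and (c) refer to Algorithm 3.1 for all symmetric problems (1) with positive diagonal, all partitions, all $\omega$ satisfying (4), all $z^0\ge0$, and all schedules whose rounds have durations $O(\tau_r)$.

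(a) Condition (3) holds.

(b) Either $f(z^i)\to-\infty$, or the iterates have finite length and converge to a solution of (1).

(c) Every accumulation point of the iterates solves (1).

**Proof** Condition (3) implies $H_r\to\infty$, so it is preserved when $\{\tau_r\}$ is multiplied by a constant greater than one. Thus (a) implies (b) by Theorem 3.5. Clearly (b) implies (c). Finally, (c) implies (a) by Theorem 4.4. ∎

**Remark 4.6** The form of the rate in Theorem 3.5 is also optimal. Let (3) hold, and carry out the construction of Theorem 4.4 for any $\lambda\in(1,1.1]$, making every round ordinary. By Theorem 3.5 the iterates converge to a solution. This solution is positive, so $g$ vanishes there, and (17) forces $x=y=0$. By (23), the error after $r$ rounds is at least $\sqrt{P_{r+1}}\ge\frac12\exp(-\mu(1+H_r)/2)$. Hence $H_r$ cannot be replaced in (11) by a quantity of larger order.

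## 5. Conclusion

Parallel SOR does not require every processor to complete its block in every iteration. Within the relaxation range of Ref. 1, condition (3) describes exactly, up to a constant factor in the durations, which schedules are safe for all symmetric problems with positive diagonal. The same condition governs the statement about accumulation points and the stronger statement about finite length. For nondegenerate matrices it can be dropped.

Two questions remain. We have not characterized the degenerate matrices for which every schedule is safe. We have also assumed that the processors exchange their values after each iteration, and the corresponding criterion for delayed communication is not determined here.
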